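# Approaching Centralized Affine Control without Communication on Doubling Networks via Lattice Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of time-varying linear subsystems with bounded disturbances and polyhedral constraints. Each controller measures exactly the states within distance $R$ and exchanges no messages, so the information structure is in general nonclassical. The network is assumed to be doubling, as chains and grids are, with bounded local dimensions and bounded nearest-neighbor couplings. We show that such controllers can reproduce every banded affine closed-loop response of bounded gain with worst-case error $O(\log^2R/R)$, uniformly in the network size and the horizon. This rate is optimal up to the logarithmic factors. If the constraints and cost are local, and the disturbance has zero-mean uncorrelated blocks supported on a box or an axis-aligned ellipsoid, the controllers match the constraint values and the cost of every *centralized* affine policy of bounded gain to within $O((\log^2R/R)^{1/3})$. The policies rest on an assume-guarantee contract that confines certain internal signals to a lattice, and they are discontinuous. This is unavoidable: on a chain with box disturbances, every continuous policy has a constant error until the sensing radius reaches the network diameter or the horizon.

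## I. Introduction

We ask how much is lost when a constrained linear network is regulated by controllers that sense nearby states but cannot communicate. Each controller then observes states driven by inputs that it cannot reproduce, because those inputs depend on measurements beyond its range. Enlarging the sensing radius does not remove this difficulty, since the range of every neighbor grows as well. The convex reformulations available under partially nested information [1] do not apply, nonlinear policies may outperform affine ones [2], and nonclassical problems are intractable in general [3]. We therefore look for a design whose conservatism can be bounded in advance, independently of the size of the network.

*Related Literature:* Lin and Bitar [4], [5] treat the information-coupling states as disturbances confined to an ellipsoidal contract set, which they optimize together with an affine policy by semidefinite programming. Their policies are feasible by construction. The suboptimality can be bounded for each instance by an information relaxation [6], but it is not guaranteed to be small. We adopt their model and their assume-guarantee reasoning.

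Guarantees of the kind we seek are known without constraints. Optimal gains of spatially invariant systems decay with distance [7]. Shin et al. [8] prove that truncating the static LQR gain has an exponentially small cost on graphs of subexponential growth, and they leave constrained problems open [8, Remark 3.11]. System level synthesis [9] accommodates constraints and dynamic policies by localizing the closed-loop response; see [10] for a recent near-optimality result for LQR. Its implementation, however, requires controllers to exchange internal signals. As Jensen and Bamieh [11] emphasize, a localized response is different from a controller that uses only local measurements.

Quantized signalling is known to outperform affine control in Witsenhausen's problem [12], and to be optimal within constant factors in some two-controller problems [13], [14]. We also borrow the use of unstable modes as communication channels [15], modulo precoding against known interference [16], [17], the realization and perturbation identity of system level synthesis [9], the tapering used to approximate operators by banded ones [18], and the Borsuk–Ulam method for continuous encoders [19].

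*Contribution:* We work on doubling networks with bounded local dimensions, couplings, and disturbances (Assumption 1), and with exact measurements. We prove three results.

1. Every affine response of bounded gain that is $r$-banded in space and time can be reproduced without communication, with worst-case error $O(r^2\log^2R/R)$ (Theorem 1). The network may be heterogeneous, time-varying, and open-loop unstable. No stability or spectral condition is placed on the controller being imitated.
2. Under local constraints and costs, and the disturbance conditions of Assumption 2, every centralized affine policy of bounded gain can be matched to within $O((\log^2R/R)^{1/3})$ (Theorem 2). Thus, a slightly tightened centralized convex program, when feasible, yields an exactly feasible policy for the nonclassical problem.
3. On a scalar chain with box disturbances, one banded response forces error $\Omega(1/R)$ on all policies. Another forces a constant error on all continuous policies, for every radius below the diameter and the horizon (Theorem 3). With ellipsoidal disturbances, affine policies still cannot attain the rate of Theorem 1.

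To our knowledge, these are the first size-independent guarantees of this kind under general hard constraints. The main new step is to make the controller's internal dynamics slightly *more* unstable, until its growing modes can carry a description of all the modes that fail to decay.

*Notation:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|_2$ for the Euclidean norm. Each scalar coordinate $p$ of a trajectory has a site $i(p)$ and a time $t(p)$. Given a metric $d$ on the sites, let
$$d(p,q):=\max\{d(i(p),i(q)),\,|t(p)-t(q)|\}.$$
A matrix is *$r$-banded* if its $(p,q)$ entry vanishes when $d(p,q)>r$. It is *causal* if that entry vanishes when $t(q)>t(p)$, and *strictly causal* if it vanishes when $t(q)\ge t(p)$. A possibly nonlinear map has *radius* $\rho$ if its output at each site depends only on its input at sites within distance $\rho$. Radii add under composition.

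## II. Problem Formulation

### A. System Model

The subsystems, or sites, $i\in V=\{1,\dots,N\}$ evolve according to
$$x_i(t+1)=\sum_{j\in V}\big(A_{ij}(t)x_j(t)+B_{ij}(t)u_j(t)\big)+w_i(t+1)$$
for $t=0,\dots,T-1$, with $x_i(0)=w_i(0)$. We index each disturbance by the time at which it enters the state. Stacking the trajectories gives
$$x=Ax+Bu+w, \tag{1}$$
where $A$ and $B$ are strictly causal. The disturbance $w$ is a random vector with support $\mathcal W$.

**Assumption 1.**

- (a) The set $V$ carries an integer-valued metric $d$ in which every closed ball is covered by at most $D_0$ closed balls of half its radius.
- (b) Each local state has dimension at most $n_0$. The matrices $A$ and $B$ are $1$-banded, and $\|A\|+\|B\|\le a$.
- (c) Every $w\in\mathcal W$ satisfies $\|w\|\le1$.

Part (a) is the doubling condition. It holds for chains, rings, and grids of fixed dimension, with $D_0$ independent of $N$.

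### B. System Constraints and Cost

The trajectories must satisfy
$$F_xx+F_uu+F_ww\le g\qquad\forall w\in\mathcal W. \tag{2}$$
Performance is measured by the average quadratic cost
$$J:=n_z^{-1}\,\mathbf E\,|Z_xx+Z_uu|_2^2,$$
where $[Z_x\ Z_u]$ has $n_z$ rows. The rows of $[F_x\ F_u\ F_w]$ and $[Z_x\ Z_u]$ are scaled to have $\ell_1$ norm at most one.

### C. Information Structure

Let $\Gamma_R$ be the set of policies $\gamma$ in which each $u_i(t)$ is a Borel function of
$$\{x_j(s)\mid d(i,j)\le R,\ s\le t\}.$$
No controller observes another controller's input or memory.

### D. Decentralized Control Design

The design problem is to minimize $J$ over $\Gamma_R$ subject to (1) and (2). We denote its infimum by $J_R(g)$.

Our benchmark is centralized affine control. Causal affine policies correspond [9], [20] to *responses*
$$x=\bar x+Pw,\qquad u=\bar u+Qw,$$
where $P$ and $Q$ are causal and
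$$\bar x=A\bar x+B\bar u,\qquad P=AP+BQ+I. \tag{3}$$
In particular, $P-I$ is strictly causal. The *gain* of a response is $\max\{\|\bar x\|,\|\bar u\|,\|P\|,\|Q\|\}$.

Let $J_{\rm aff}(\kappa,g)$ be the least cost of a response of gain at most $\kappa$ that satisfies (2). This is the value of a convex program, which is a second-order cone program when $\mathcal W$ is a box or an ellipsoid. If $\mathcal W$ is the unit box and (2) implies $\|x\|,\|u\|\le\kappa$, then every feasible response has gain at most $\kappa$.

Unless stated otherwise, $C$ and $C_0$ denote constants that depend only on $D_0,n_0,a,\kappa$. They never depend on $N$ or $T$.

## III. Mode Decomposition

With communication, a response is implemented by
$$\xi=(I-P)\xi+(x-\bar x),\qquad u=\bar u+Q\xi, \tag{4}$$
which yields $\xi=w$. If $P$ is banded, a controller can simulate (4) in its neighborhood over a window of time, provided that it knows the values of $\xi$ that initialize the window. The difficulty is that those values depend on ever more distant measurements.

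We will arrange for the effect of the initialization to be recoverable from measurements inside the window. Components that decay quickly can be ignored, and components that grow quickly can be detected. This section deals with the components in between.

### A. Cells and Modes

Let $H$ be a matrix of radius $\rho\ge1$ with at most $\nu$ rows and $\nu$ columns at each site. It will represent the propagation of (4) across one window. No bound on $\|H\|$ is assumed.

Choose a maximal set of centers at pairwise distances greater than $\rho$, and assign each site to a nearest center. This partitions $V$ into *cells*, each within distance $\rho$ of its center. Let $c^+$ be the set of sites within distance $\rho$ of the cell $c$. Two cells *conflict* if their enlargements $c^+$ intersect.

Conflicting cells have centers within distance $4\rho$. A ball of radius $4\rho$ is covered by $D_0^3$ balls of radius $\rho/2$, each containing at most one center. Hence each cell conflicts with at most
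$$D:=D_0^3$$
cells, itself included, and each site lies in at most $D$ of the sets $c^+$. Halving a ball of radius $2\rho$ until only singletons remain shows that each $c^+$ has at most
$$n:=\big\lceil\nu(4\rho)^{\log_2D_0}\big\rceil$$
rows and at most $n$ columns.

Fix an amplitude $\beta\ge1$ and an accuracy $\delta\in(0,1]$, and set
$$M:=\lceil10Dn\beta/\delta\rceil.$$
For each cell $c$, take a singular value decomposition of the submatrix formed by the columns of $H$ in $c$. It gives an orthonormal basis $\{\phi_k\}$ of the vectors supported on $c$, with
$$H\phi_k=s_kf_k,\qquad s_k\ge0.$$
The vectors $f_k$ with $s_k>0$ are orthonormal and supported on $c^+$. We call each index $k$ a *mode* of $c$.

**Definition 1** (Balance). A mode is *active* if $s_k>1/M$, and *strong* if $s_k>M^{4D+2}$. Let $m_c$ and $m_c^*$ be the numbers of active and strong modes of $c$. The matrix $H$ is *balanced* if $m_c\le2m_c^*$ for every cell $c$.

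### B. Balancing by Amplification

Given $\sigma:V\to\mathbf R$, let $e^\sigma$ be the diagonal matrix that multiplies the coordinates at site $i$ by $e^{\sigma(i)}$.

**Lemma 1.** Let $S:=D(4D+3)\log_2(n+1)\ln M$. There is a function $\sigma:V\to[0,S]$ such that $He^\sigma$ is balanced and
$$|\sigma(i)-\sigma(j)|\le2S\,d(i,j)/\rho\qquad\forall i,j\in V.$$

*Proof:* Let $\psi_c(i):=\max\{0,1-d(i,c)/\rho\}$. This function equals one on $c$, vanishes outside $c^+$, and is $(1/\rho)$-Lipschitz. Start from $\sigma=0$. While some cell $c$ has $m_c>2m_c^*$ for the current matrix $He^\sigma$, select such a cell and add $(4D+3)(\ln M)\psi_c$ to $\sigma$.

Each step multiplies columns by factors of at least one. No singular value of any cell decreases, since $X\Lambda^2X^\top\succeq XX^\top$ for every diagonal $\Lambda\succeq I$. The singular values of the selected cell are multiplied by exactly $M^{4D+3}$, so its previously active modes all become strong. Its value of $m_c^*+1$ therefore at least doubles.

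Since $m_c^*\le n$, each cell is selected at most $\log_2(n+1)$ times, and the procedure ends with a balanced matrix. Both bounds on $\sigma$ follow because at most $D$ of the functions $\psi_c$ are nonzero at any site. ∎

## IV. Decentralized Control Design via Lattice Contracts

### A. Lattice Contracts

When $H$ is balanced, a small perturbation of its input makes its output locally recoverable from an observation whose error is much larger than the perturbation.

**Lemma 2.** Let $H$ be balanced. There are Borel maps $\mathrm{Enc}$ and $\mathrm{Dec}$, of radii $6\rho$ and $15\rho$, with the following property. If $\|b\|\le\beta$ and $v=\mathrm{Enc}(b)$, then $\|v-b\|\le\delta$, and for every $y$,
$$\|y-Hv\|\le2\ \Longrightarrow\ \|\mathrm{Dec}(y)-Hv\|\le\delta.$$

*Proof:* *Carriers.* Visit the cells in nonincreasing order of $m_c^*$. If a cell conflicts with a previously chosen *leader*, assign it to one such leader. Otherwise, make it a leader and assign it to itself. Call the strong modes of the leaders *carriers*. Distinct leaders do not conflict, so the vectors $f_k$ of all the carriers form an orthonormal family.

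A leader $c$ is assigned at most $D$ cells. Each such cell $c'$ has $m_{c'}\le2m_{c'}^*\le2m_c^*$. We can therefore allot every active mode to a carrier of its cell's leader, with at most $2D$ modes per carrier. These choices depend only on $H$.

*Encoder.* Expand $b=\sum_k\theta_k\phi_k$ over the modes of all cells. Clip each $\theta_k$ to $[-M/10,M/10]$, and round it toward zero to a multiple $\theta_k^0$ of $1/M$. The clipping has no effect when $\|b\|\le\beta$, since then $|\theta_k|\le\beta\sqrt n$. Set $v^0:=\sum_k\theta_k^0\phi_k$.

The integer $M\theta_k^0$ has modulus at most $M^2/10$, so it is determined by its residue modulo $M^2$. Let $L:=M^{4D}$. For each carrier $k$, use the residues of its allotted modes as the base-$M^2$ digits of an integer $\mu_k\in[0,L)$. Choose the unique $h_k\in[0,ML)$ for which
$$f_k^\top Hv^0+h_k\in M(\mu_k+L\mathbf Z),$$
and define
$$v=\mathrm{Enc}(b):=v^0+\sum_{k\text{ carrier}}(h_k/s_k)\phi_k.$$
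Then $Hv=Hv^0+\sum_{k\text{ carrier}}h_kf_k$. Orthonormality gives the *lattice contract*
$$f_k^\top Hv\in M(\mu_k+L\mathbf Z)\qquad\text{for every carrier }k. \tag{5}$$
Since $h_k/s_k<1/M$, each coefficient of $v-b$ has modulus at most $2/M$. Cells are disjoint, so $\|v-b\|\le2\sqrt n/M\le\delta$.

*Decoder.* For each carrier, let $z_k$ be the multiple of $M$ nearest to $f_k^\top y$, with ties broken upward. Read the digits of $z_k/M$ modulo $L$, and convert them to coefficients of the allotted modes using centered residues. Let $v^1$ be the resulting combination of active modes. With $\Pi:=\sum_{k\text{ carrier}}f_kf_k^\top$, define
$$\mathrm{Dec}(y):=\sum_{k\text{ carrier}}z_kf_k+(I-\Pi)Hv^1.$$

Suppose that $\|y-Hv\|\le2$. Then $|f_k^\top(y-Hv)|\le2\sqrt n<M/2$. By (5), we have $z_k=f_k^\top Hv$, and hence $v^1=\sum_{k\text{ active}}\theta_k^0\phi_k$. Since $(I-\Pi)Hv=(I-\Pi)Hv^0$,
$$Hv-\mathrm{Dec}(y)=(I-\Pi)H(v^0-v^1).$$
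The inactive modes of a cell $c$ contribute to $H(v^0-v^1)$ a vector supported on $c^+$, with Euclidean norm at most $\beta\sqrt n/M$. Thus $\|H(v^0-v^1)\|\le D\beta\sqrt n/M$. Each row of $\Pi$ has Euclidean norm at most one and at most $n$ nonzero entries, so $\|I-\Pi\|\le2\sqrt n$. The decoding error is therefore at most $2Dn\beta/M\le\delta$.

*Radii.* On a cell $c$, the encoder uses $b$ only on cells that conflict with $c$. Its radius is at most $\rho+4\rho+\rho=6\rho$.

At a site of $c$, the decoder uses the carriers of at most one leader, which conflicts with $c$. It also uses $v^1$ on cells at most two conflicts away from $c$. Those values are read from $y$ on the enlargements of leaders at most three conflicts away. Its radius is at most $\rho+12\rho+2\rho=15\rho$. ∎

### B. Surrogate Disturbances

We now construct a local substitute for the signal $\xi$ in (4). Assuming that its past is bounded, we guarantee that it nearly solves (4) at present.

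**Lemma 3** (Assume-Guarantee Property). Let Assumption 1 hold. There is a constant $C_0$ with the following property. Let $r\ge1$ and $K\ge2$ be integers, and set
$$\rho:=(K+2)r^2,\qquad\eta:=C_0\log^2(rK)/K.$$
Suppose that $\eta\le1$. Let $P$ be any $r$-banded matrix on state trajectories with $\|P\|\le\kappa$ and $P-I$ strictly causal. Then there is a causal Borel map $\Psi$ of radius $24\rho$ such that, for every vector $x$ and every time $t$, the signal $\xi=\Psi(x)$ satisfies
$$\|\xi(s)\|\le2\ \ \forall s<t\quad\Longrightarrow\quad\|(P\xi-x)(t)\|\le\eta. \tag{6}$$

*Proof:* *Windows.* Divide time into windows of length $\tau:=(K+2)r$. If necessary, complete the last window by extending $P$ by the identity and $x$ by zero. Call the first $r$ times of a window its *head*, and the last $r$ times its *tail*. A superscript $k$ on a vector denotes its restriction to window $k$.

Let $Y:=I-P$, so that $\|Y\|\le\kappa$. Let $Y_k$ be its diagonal block on window $k$. The only other nonzero block in these rows maps the tail of window $k-1$ to the head of window $k$. Denote it by $Y_k^-$.

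The matrix $(I-Y_k)^{-1}=\sum_{j<\tau}(Y_k)^j$ has radius $r\tau=\rho$. Let $H_k$ be its block from the head to the tail. Apply Lemma 1 to $H_k$ with
$$\nu=rn_0,\qquad\beta=3\kappa,\qquad\delta=1/K,$$
and call the resulting function $\sigma_k$. Both $n$ and $M$ are bounded by fixed polynomials in $rK$, so $S\le C\log^2(rK)$. Choose $C_0$ large enough that
$$(12\kappa S+\kappa+1)/K\le\eta. \tag{7}$$
Since $\kappa\ge1$ and $\eta\le1$, this also gives $3S/K\le1$.

*Spreading the amplification over the window.* Let $\chi(t)$ equal one on the head and zero on the tail, and interpolate linearly between them. Its slope has modulus at most $1/(Kr)$. Put $\alpha(p):=\sigma_k(i(p))\chi(t(p))$, and define
$$\widetilde Y_k:=e^{-\alpha}Y_ke^{\alpha},\qquad G_k:=(I-\widetilde Y_k)^{-1}=e^{-\alpha}(I-Y_k)^{-1}e^{\alpha}.$$
The matrix $G_k$ is causal and has radius $\rho$. Its block from the head to the tail is the balanced matrix $\widetilde H_k:=H_ke^{\sigma_k}$.

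If $d(p,q)\le r$, then
$$|\alpha(p)-\alpha(q)|\le S/K+2Sr/\rho\le3S/K.$$
Using $|e^z-1|\le2|z|$ for $|z|\le1$, we obtain
$$\|\widetilde Y_k-Y_k\|\le6\kappa S/K. \tag{8}$$

*Definition of $\Psi$.* Let $\mathrm{Enc}_k$ and $\mathrm{Dec}_k$ be the maps of Lemma 2 for $\widetilde H_k$. Set
$$\begin{aligned}
y_k&:=-(G_kx^k)_{\rm tail}, &\qquad \zeta_k&:=\mathrm{Dec}_k(y_k)-y_k,\\
b_k&:=Y_k^-\zeta_{k-1}, & v_k&:=\mathrm{Enc}_k(b_k),\\
\xi^k&:=G_k(x^k+v_k).
\end{aligned} \tag{9}$$
Here $v_k$ is extended by zero outside the head, and $b_k=0$ in the first window.

The vector $\zeta_k$ depends only on $x^k$. Hence $v_k$ depends only on $x^{k-1}$, so $\Psi$ is causal and its radius does not accumulate from window to window. As functions of $x$, the vectors $y_k,\zeta_k,b_k,v_k,\xi^k$ have radii $\rho,16\rho,17\rho,23\rho,24\rho$, respectively.

*Proof of (6).* Suppose that $\|\xi(s)\|\le2$ for all $s<t$. We claim that every window $k$ ending before $t$ satisfies
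$$\|\zeta_k-\xi^k_{\rm tail}\|\le\delta. \tag{10}$$
Proceed by induction. Either $b_k=0$, or (10) for the preceding window gives $\|b_k\|\le\kappa(2+\delta)\le\beta$. By (9),
$$\xi^k_{\rm tail}=\widetilde H_kv_k-y_k,$$
and this vector has norm at most two. Lemma 2 then gives $\|\mathrm{Dec}_k(y_k)-\widetilde H_kv_k\|\le\delta$, which is (10).

Now let $k$ be the window containing $t$. Again $\|b_k\|\le\beta$, so $\|v_k-b_k\|\le\delta$. Since $\xi^k=\widetilde Y_k\xi^k+x^k+v_k$,
$$(P\xi-x)^k=(\widetilde Y_k-Y_k)\xi^k+(v_k-b_k)+Y_k^-\big(\zeta_{k-1}-\xi^{k-1}_{\rm tail}\big),$$
where the last term is absent in the first window. At time $t$, the first term involves only values $\xi(s)$ with $s<t$. By (8) and (10), the three terms are then bounded by $12\kappa S/K$, $1/K$, and $\kappa/K$. The result follows from (7). ∎

### C. Closing the Loop

The plant supplies the converse implication: if (4) is nearly solved, then $\xi$ is close to $w$, and hence bounded. We allow a residual in (3) for use in Section V.

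**Proposition 1.** In the setting of Lemma 3, let $Q$ be causal and $r$-banded with $\|Q\|\le\kappa$, and let $\bar x=A\bar x+B\bar u$. Define
$$\Delta:=(I-A)P-BQ-I,\qquad\varepsilon_0:=(1+a)\eta+2\|\Delta\|.$$
If $\varepsilon_0\le1$, then the policy
$$u=\bar u+Q\Psi(x-\bar x) \tag{11}$$
belongs to $\Gamma_{25\rho}$. For all $w$ with $\|w\|\le1$, it satisfies
$$\max\{\|x-\bar x-Pw\|,\ \|u-\bar u-Qw\|\}\le(\kappa+1)\varepsilon_0.$$

*Proof:* The map in (11) is causal and Borel, with radius $24\rho+r\le25\rho$. Let $\xi:=\Psi(x-\bar x)$ and $e:=P\xi-(x-\bar x)$. Equation (1) gives $w=(I-A)(P\xi-e)-BQ\xi$, that is,
$$\xi-w=(I-A)e-\Delta\xi. \tag{12}$$
The matrix $\Delta$ is strictly causal.

Suppose that $\|\xi(s)\|\le2$ for all $s<t$, which holds vacuously at $t=0$. Lemma 3 gives $\|e(s)\|\le\eta$ for all $s\le t$. By (12), $\|\xi(t)-w(t)\|\le\varepsilon_0\le1$, and so $\|\xi(t)\|\le2$. By induction, $\|e\|\le\eta$ and $\|\xi-w\|\le\varepsilon_0$. The claim follows from
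$$x-\bar x-Pw=P(\xi-w)-e,\qquad u-\bar u-Qw=Q(\xi-w).\qquad∎$$

**Theorem 1** (Emulation without Communication). Let Assumption 1 hold. There is a constant $C$ with the following property. Consider any response of gain at most $\kappa$ whose matrices $P$ and $Q$ are $r$-banded, for an integer $r\ge1$. If $R\ge2$ and
$$\varepsilon:=Cr^2\log^2R/R\le1,$$
then some policy in $\Gamma_R$ satisfies
$$\|x-\bar x-Pw\|\le\varepsilon,\qquad\|u-\bar u-Qw\|\le\varepsilon\qquad\forall w\in\mathcal W.$$
In particular, this policy is feasible whenever the response satisfies (2) with margin $\varepsilon$.

*Proof:* Take $K:=\lfloor R/(50r^2)\rfloor$. For $C$ large, the condition $\varepsilon\le1$ implies $K\ge2$. Then
$$25\rho\le50Kr^2\le R,\qquad\eta\le100C_0r^2\log^2R/R. \tag{13}$$
By (3), $\Delta=0$. Enlarge $C$ so that $(\kappa+1)(1+a)\eta\le\varepsilon$, and apply Proposition 1. ∎

**Remark 1** (Implementation). Each controller evaluates the parts of (9) that it needs from its own measurements. The offline construction uses $O(\log R)$ singular value decompositions per cell and window, each of size polynomial in $R$. This count is in exact arithmetic, and the constants are large. As in [4], all controllers that observe a state must obtain the same value. We do not claim robustness to measurement errors that differ between controllers.

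## V. Policy Optimization

Theorem 1 places no locality requirement on the constraints, but it needs a banded response. When the specification is local, the response can be arbitrary.

**Assumption 2.**

- (a) The support of each row of $[F_x\ F_u\ F_w]$ and $[Z_x\ Z_u]$ has space-time diameter at most $\ell$.
- (b) The set $\mathcal W$ is closed under multiplying the blocks $w_i(t)$ by separate scalars in $[0,1]$.
- (c) These blocks have zero mean and are mutually uncorrelated.

Part (b) holds for boxes and axis-aligned ellipsoids centered at the origin. Part (c) is used only for the cost.

**Theorem 2** (Centralized Affine Performance). Let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $D_0,n_0,a,\kappa,\ell$, with the following property. Let $R\ge C$ and
$$\varepsilon_R:=C(\log^2R/R)^{1/3}.$$
For every response of gain at most $\kappa$, there is a policy in $\Gamma_R$ such that

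- (i) the worst-case value of each row of the left side of (2) exceeds its worst-case value under the response by at most $\varepsilon_R$;
- (ii) its cost exceeds that of the response by at most $\varepsilon_R$.

Consequently, with infeasible problems assigned the value $+\infty$,
$$J_R(g)\le J_{\rm aff}(\kappa,\,g-\varepsilon_R\mathbf 1)+\varepsilon_R.$$

*Proof:* Set
$$r:=\big\lceil(R/\log^2R)^{1/3}\big\rceil,\qquad\omega(p,q):=\max\{0,1-d(p,q)/r\}.$$
Let $P'$ and $Q'$ be the entrywise products of $P$ and $Q$ with $\omega$. They are causal and $r$-banded, their norms are at most $\kappa$, and $P'-I$ is strictly causal.

For a coordinate $o$, let $\Omega_o$ be the diagonal matrix that multiplies each disturbance coordinate $q$ by $\omega(o,q)$. Assumption 2(b) gives $\Omega_o\mathcal W\subseteq\mathcal W$. Since $|\omega(p,q)-\omega(o,q)|\le d(p,o)/r$, row $p$ of $P'-P\Omega_o$, or of $Q'-Q\Omega_o$, has $\ell_1$ norm at most
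$$\kappa\,d(p,o)/r. \tag{14}$$

By (3), the residual of $(P',Q')$ can be written, for any state coordinate $o$, as
$$\Delta=(I-A)(P'-P\Omega_o)-B(Q'-Q\Omega_o)+(\Omega_o-I).$$
Row $o$ vanishes in both $P'-P\Omega_o$ and $\Omega_o-I$. Since $A$ and $B$ are $1$-banded, (14) bounds the $\ell_1$ norm of row $o$ of $\Delta$ by $a\kappa/r$. Hence $\|\Delta\|\le a\kappa/r$.

Take $K:=\lfloor R/(50r^2)\rfloor$. For $R$ large, $K\ge2$ and (13) holds, so both $\eta$ and $1/r$ are $O((\log^2R/R)^{1/3})$. Proposition 1 then applies to $(P',Q')$ and gives a policy in $\Gamma_R$.

Fix a nonzero constraint or cost row, and a coordinate $o$ in its support. On that support, compare the trajectory $(x,u,w)$ of this policy with
$$(\bar x+P\Omega_ow,\ \bar u+Q\Omega_ow,\ \Omega_ow). \tag{15}$$
By Proposition 1, (14), and $\kappa\ge1$, they differ there by at most
$$\varepsilon_1:=(\kappa+1)\varepsilon_0+\kappa\ell/r.$$
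The triple (15) is the trajectory of the original response under the admissible disturbance $\Omega_ow$. This proves (i) with error $\varepsilon_1$.

For a cost row, write its value under the original response as
$$z(w)=\bar z+\sum_{i,t}c_{it}^\top w_i(t).$$
Then $|z(w)|\le2\kappa$ on $\mathcal W$. Let $\omega_{it}\in[0,1]$ be the factor that $\Omega_o$ applies to $w_i(t)$. Assumption 2(c) gives
$$\mathbf E\,z(\Omega_ow)^2=\bar z^2+\sum_{i,t}\omega_{it}^2\,\mathbf E\big(c_{it}^\top w_i(t)\big)^2\le\mathbf E\,z(w)^2.$$
The value of the row under the new policy is within $\varepsilon_1$ of $z(\Omega_ow)$. Its second moment is therefore at most $\mathbf E\,z(w)^2+4\kappa\varepsilon_1+\varepsilon_1^2$. Averaging over the rows and enlarging $C$ proves (ii). ∎

**Remark 2.** The benchmark includes every affine decentralized policy of gain at most $\kappa$, whatever its information graph. In particular, it includes all such policies obtainable from the contracts of [4], [5].

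## VI. Limits of Local and Continuous Policies

Consider the chain $d(i,j)=|i-j|$ of scalar subsystems
$$x_i(t+1)=u_i(t)+w_i(t+1),\qquad x_i(0)=w_i(0).$$
The desired response is the feedforward law $u_i(t)=-\lambda w_{i-1}(t)$, where $w_0:=0$. It is $1$-banded and has gain $1+\lambda$. Define
$$\operatorname{err}(\gamma):=\sup_{w\in\mathcal W}\ \max_{i,t}\ |u_i(t)+\lambda w_{i-1}(t)|.$$

We use the Borsuk–Ulam theorem [21]: every continuous map from the unit sphere of a $k$-dimensional normed space to $\mathbf R^{k-1}$ takes the same value at some pair of antipodal points.

**Theorem 3.** Let $R$ be an integer with $1\le R\le\min\{N-2,T-1\}$.

- (i) Let $\lambda=1$, and let $\mathcal W$ be the unit box. Every $\gamma\in\Gamma_R$ has $\operatorname{err}(\gamma)\ge1/(2R+2)$.
- (ii) Let $\lambda=2$, and let $\mathcal W$ be the unit box. Every continuous $\gamma\in\Gamma_R$ has $\operatorname{err}(\gamma)\ge1$.
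- (iii) Let $\lambda=2$, and let $\mathcal W$ be the Euclidean unit ball. Every continuous $\gamma\in\Gamma_R$ has $\operatorname{err}(\gamma)\ge1/(R+1)$. If $\gamma$ is affine and $T\ge2R+1$, then $\operatorname{err}(\gamma)\ge(2R+2)^{-1/2}$.
- (iv) Let $\lambda=2$ and $R\ge2$. For either disturbance set, some $\gamma\in\Gamma_R$ has $\operatorname{err}(\gamma)\le2^{2-R}$.

*Proof:* (i) Suppose that $\varepsilon:=\operatorname{err}(\gamma)<1/(2R+2)$. Construct two disturbances recursively by setting
$$w_1(0)=\pm\tfrac12,\qquad w_i(t+1)=-u_i(t)\quad(i\ge2,\ t<R),$$
with all other entries zero. An admissible prefix remains admissible when extended by zeros, so the error bound applies at each step. By induction, $\|w(t)\|\le\frac12+t\varepsilon\le1$ for $t\le R$, and both disturbances are admissible.

In both cases, $x_i(t)=0$ for $i\ge2$ and $t\le R$. Controller $R+2$ does not observe site $1$, so $u_{R+2}(R)$ is the same in both. Following the entries $w_{t+1}(t)$ along the chain gives
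$$\big|u_{R+2}(R)\pm\tfrac12\big|\le(R+1)\varepsilon<\tfrac12$$
for both signs, which is impossible.

(ii) and (iii) Fix an integer $t_0$ with $R<t_0\le T$. Let $\mathcal U$ be the space of disturbances supported on sites $i\le R+1$ and times $t\le t_0$. Define a map on $\mathcal U$ from the closed-loop trajectory:
$$f(w):=\Big((x_i(t))_{2\le i\le R+1,\ t\le t_0},\ \ (w_i(t_0))_{i\le R+1}\Big).$$
It has $R(t_0+1)+R+1=\dim\mathcal U-(t_0-R)$ components. It is continuous when $\gamma$ is continuous, and affine when $\gamma$ is affine. We claim that
$$w\in\mathcal U\cap\mathcal W,\quad f(w)=f(-w)\quad\Longrightarrow\quad\operatorname{err}(\gamma)\ge\|w\|. \tag{16}$$

Assume that $w\neq0$, and mark the trajectory under $-w$ with primes. The hypothesis gives $w(t_0)=0$, and $x_i(t)=x_i'(t)$ for $2\le i\le R+1$ and $t\le t_0$. Sites $i\ge R+2$ are undisturbed and do not observe site $1$. Induction on $t$ therefore extends this equality to all $i\ge2$.

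Choose $(j,s)$ with $|w_j(s)|=\|w\|$. Then $s<t_0$ and $j+1\le N$. The equality of states at site $j+1$ and time $s+1$ gives $u_{j+1}(s)-u'_{j+1}(s)=-2w_{j+1}(s+1)$. The errors of this input in the two trajectories thus differ by
$$\big|4w_j(s)-2w_{j+1}(s+1)\big|\ge2\|w\|,$$
which proves (16).

For continuous $\gamma$, take $t_0=R+1$. The Borsuk–Ulam theorem gives a solution of $f(w)=f(-w)$ on the relative boundary of $\mathcal U\cap\mathcal W$. For the box, $\|w\|=1$. For the ball, $|w|_2=1$ and $w$ has at most $(R+1)^2$ nonzero entries, so $\|w\|\ge1/(R+1)$.

For affine $\gamma$, take $t_0=2R+1$. The solutions of $f(w)=f(-w)$ form a subspace of dimension at least $R+1$, while $\dim\mathcal U=2(R+1)^2$. The orthogonal projector onto this subspace has a diagonal entry of at least $1/(2R+2)$. Normalizing the corresponding column gives a solution with $|w|_2=1$ and $\|w\|\ge(2R+2)^{-1/2}$.

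(iv) Let $q$ round to the nearest multiple of $\delta:=2^{2-R}$. Let $u_i(t)$ be the number in $[-4,4)$ satisfying
$$u_i(t)\equiv-\sum_{k=1}^R2^kq\big(x_{i-k}(t-k+1)\big)\pmod 8,$$
where states at nonexistent sites or negative times are zero. This policy is in $\Gamma_R$, and $u_1=0$. Set $u_i(-1):=0$. Since $2^{R+1}\delta=8$, for $i\ge2$ we have, modulo $8$,
$$\begin{aligned}
u_i(t)&\equiv2u_{i-1}(t-1)-2q(x_{i-1}(t))\\
&=-2w_{i-1}(t)+2\big(x_{i-1}(t)-q(x_{i-1}(t))\big).
\end{aligned}$$
The last expression has modulus at most $2+\delta<4$, so it equals $u_i(t)$. The error is at most $\delta$. ∎

Part (i) shows that the dependence on $R$ in Theorem 1 is optimal up to the factor $\log^2R$. Part (ii) shows that both Theorem 1 and Theorem 2 fail for continuous policies.

For example, take box disturbances and impose $|u_i(t)+2w_{i-1}(t)|\le\frac12$. A centralized affine policy satisfies these constraints with margin. A discontinuous policy satisfies them with $R=3$, on chains of every length. No continuous policy satisfies them unless $R\ge\min\{N-1,T\}$. No refinement of the contract set can therefore remove the conservatism of a method that returns affine decentralized policies.

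## VII. Conclusion

On doubling networks with bounded local data, controllers that only sense nearby states can reproduce any banded affine response of bounded gain, at a nearly optimal rate in the sensing radius. Under the locality and disturbance conditions of Assumption 2, they approach the performance of any centralized affine policy of bounded gain. In general this requires discontinuous policies. We have not closed the logarithmic gap in Theorem 1, nor determined whether the exponent $1/3$ in Theorem 2 is optimal. It also remains open whether the results extend to networks of exponential growth, or to a benchmark of nonlinear centralized policies.
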